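# On the Learnability of Probabilistic Horn Theories and Mixtures of Theories

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact learning of theories whose axioms hold with a probability. The teacher says, without error, whether a conjunction of examples follows from the target with at least a given probability. We prove that propositional Horn theories with independent probabilistic clauses, which include the ground ProbLog programs without negation, are exactly learnable with polynomially many membership and equivalence queries. The learner takes polynomial time apart from entailment checks on its own hypotheses, which are #P-hard. Given a bound on the size of the target, we avoid these checks in two cases. Every target can be approximated in polynomial time under any distribution of examples, using membership queries. Every target with no clause of probability one can be recovered exactly in polynomial time from membership queries alone.

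For independent axioms, learnability does not transfer from every classical logic. For explicitly listed mixtures of theories, it transfers from every polynomial time learnable logic with tractable entailment. All our membership queries are conjunctions of logarithmically many examples, and the transfer to mixtures fails with asymptotically fewer.

## 1 Introduction

Rules obtained from an expert are rarely certain. In logic programming, the usual way to express this is the *distribution semantics* [Sato, 1995], on which ProbLog [De Raedt et al., 2007] is based. Each rule is present with its own probability, independently of the others. The value of a statement is the probability that the rules present entail it.

**Example 1.** Let $a,b,c$ stand for a cold, a cough and insomnia, and consider the rules
$$(a\to b,\ 0.5),\qquad (b\to c,\ 0.5),\qquad (a\to c,\ 0.2).$$
In possibilistic logic, $a\to c$ has value $0.5$, which it inherits from the weakest step of its best proof. Under the distribution semantics both proofs contribute, and its value is $1-0.75\cdot 0.8=0.4$. This is the probability of no rule. Moreover, the statements of value at least $0.5$ are not closed under entailment. ◁

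Persia and Ozaki [2020] showed that, in the exact learning model of Angluin [1988], polynomial time learnability passes from a wide range of classical logics to their possibilistic extensions. Their reduction relies on the fact that the consequences above any threshold form a classical theory, which a classical learner can identify. Example 1 shows that probability lacks this property. There are two further obstacles. A theory with $m$ rules describes up to $2^m$ classical theories, and computing the value of a single Horn clause is #P-hard, since it includes network reliability [Valiant, 1979].

We show that probabilistic theories can nevertheless be learned. Our teacher answers questions of the form "do $e_1,\dots,e_j$ jointly follow with probability at least $\alpha$?". In possibilistic logic the value of a conjunction is the minimum of the values of its members, so there this teacher is no stronger than that of Persia and Ozaki. We assume throughout that answers are exact and that all symbols of the target may be used in queries.

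Our main result is that all propositional Horn theories under the distribution semantics are exactly learnable with polynomially many membership and equivalence queries (Theorem 9). Cycles, long bodies, negative clauses and certain clauses are allowed, and every hypothesis is itself a probabilistic Horn theory. The running time is polynomial if an entailment check on a hypothesis counts as one step. Two further learners, both given a bound on the size of the target, need no such checks and run in polynomial time.

- The first uses membership queries and random examples to approximate any target, under any distribution of examples (Theorem 10).
- The second recovers the target exactly from membership queries alone, provided that no clause has probability one (Theorem 6). This is impossible for classical Horn theories, and inference remains #P-hard for these targets.

We then turn to arbitrary logics. For independent axioms there is no general transfer theorem (Theorem 11). There is one for explicitly listed distributions over theories, which represent belief functions [Shafer, 1976]. It applies to every polynomial time learnable logic with tractable entailment (Theorem 12). Possibilistic theories are the special case in which the listed theories form a chain. Logarithmically many conjuncts per membership query suffice for this transfer, and in general they are necessary (Theorem 13).

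**Related Work.** Classical Horn theories are learnable from interpretations [Angluin et al., 1992] and from entailments [Frazier and Pitt, 1993]. For probabilistic logic programs there are methods that fit the parameters of given rules [Fierens et al., 2015] and heuristic searches for the rules [Bellodi and Riguzzi, 2015; De Raedt et al., 2015].

The closest exact result we know is due to Rückschloß and Weitkämper [2023]. They reconstruct acyclic positive programs without certain clauses from the induced distribution and a given dependency graph, in time exponential in the number of parents of a variable. Their data are observational, whereas our queries may assume facts. Angluin et al. [2010] learn independent cascade networks, which correspond to clauses with one body variable, from exact probabilities. Their learner observes only one node, but it may also force nodes to be inactive. We know of no earlier polynomial bound for probabilistic Horn theories with unbounded bodies.

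Several of our tools are borrowed. Running copies of a classical learner, finding values by binary search and guessing their precision all come from Persia and Ozaki [2020]. Lemma 3 combines the refinement procedure of Chakrabarty and Huang [2012] for coverage functions with the partial identification idea of Wigderson and Yehudayoff [2016]. Lemma 4 is a Horn version of the triangular equations for the final size of an epidemic [Ball, 1986]. The probes of Section 3 are relatives of characteristic models [Kautz et al., 1995].

Section 2 fixes the setting. Section 3 treats probabilistic Horn theories, and Section 4 treats transfer from arbitrary logics.

## 2 Basics

### 2.1 Probabilistic Theories

A *classical framework* is a pair $\mathfrak F=(\mathcal E,\mathcal L)$. Here $\mathcal E$ is a set of formulas, called examples, and $\mathcal L$ is a set of knowledge bases (KBs), that is, of finite sets of formulas. We assume that membership in $\mathcal E$, membership in $\mathcal L$, and entailment of examples by KBs are decidable in polynomial time. A finite set $\Phi\subseteq\mathcal E$ is read as a conjunction, and its cardinality is its *width*. All probabilities are written as finite decimals.

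A *probabilistic KB* $t$ is a KB in $\mathcal L$ with a probability $p_r\in(0,1]$ for each axiom $r$. An axiom is *certain* if $p_r=1$. A *world* of $t$ is a set of axioms of $t$ that includes the certain ones. A random world $\omega$ contains each $r$ independently with probability $p_r$, so every world has positive probability. We put
$$P_t(\Phi)=\Pr[\omega\models\Phi].$$

A *mixture* is a list $t=((t_1,w_1),\dots,(t_m,w_m))$ of components $t_i\in\mathcal L$ with positive weights that sum to $1$. We put
$$P_t(\Phi)=\sum\{w_i\mid t_i\models\Phi\}.$$

In both cases, for $\alpha\in(0,1]$, we write $t\models(\Phi,\alpha)$ if $P_t(\Phi)\ge\alpha$. Two theories $h,t$ are *equivalent* if $P_h=P_t$. The frameworks $\mathfrak F_{\rm ind}$ and $\mathfrak F_{\rm mix}$ have the pairs $(\Phi,\alpha)$ as examples. Their targets and hypotheses are the probabilistic KBs and the mixtures, respectively.

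Let $V$ be a set of $n$ variables and let $U=V\cup\{\bot\}$. A *Horn clause* is an expression $B\to q$ with body $B\subseteq V$ and head $q\in U$. For $Q\subseteq U$, we abbreviate $\{B\to q\mid q\in Q\}$ by $B\to Q$. An interpretation $X\subseteq V$ *violates* $B\to q$ if $B\subseteq X$ and $q\notin X$. For a Horn KB $k$ and $S\subseteq V$, let
$$\mathrm{cl}_k(S)=\{q\in U\mid k\models S\to q\}.$$
This is the least model of $k$ containing $S$ if there is one, and $U$ otherwise. If $\bot\in S$, we set $\mathrm{cl}_k(S)=U$. The framework $\mathfrak H$ has Horn clauses as examples and all finite sets of them as KBs.

### 2.2 Learnability

A learner receives a finite signature containing that of the target $t$. Queries and answers are over this signature. The size $|t|$ includes the signature and the digits of all probabilities. We write $m$ for the number of axioms or components of $t$.

A *membership query* asks whether $t$ entails a given example. An *equivalence query* submits a hypothesis $h$. The answer is 'yes' if $h$ is equivalent to $t$. Otherwise it is an arbitrary *counterexample*, entailed by exactly one of the two. We assume that a learner using equivalence queries halts only after a 'yes'.

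A learner runs in *polynomial time* if, at every moment, the time it has used is bounded by a fixed polynomial in $|t|$ and the size of the largest counterexample so far. It has *polynomial query complexity* if such a bound holds for the total size of its queries. We use one known learning result: $\mathfrak H$ is learnable in polynomial time with membership and equivalence queries [Frazier and Pitt, 1993].

It is convenient to describe learners with *valuation queries*, which return $P_t(\Phi)$ on input $\Phi$.

**Lemma 2.** *The following hold in $\mathfrak F_{\rm ind}$ and in $\mathfrak F_{\rm mix}$.*

1. *Given $s\ge|t|$, a valuation query can be answered by $O(s)$ membership queries of the same width.*
2. *A polynomial time learner with equivalence queries and valuation queries of width $O(\log|t|)$ yields one with equivalence queries and membership queries of width $O(\log|t|)$. No bound on $|t|$ is needed.*

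*Proof.* The number $P_t(\Phi)$ has at most $|t|$ decimal places, so binary search gives Point 1.

For Point 2, run the learner from the start for $s=1,2,4,\dots$, using Point 1 as if $s\ge|t|$. Abandon a run when it is about to exceed the time or width bound for targets of size at most $s$, to perform an illegal operation or query, or to halt without a 'yes'. The first run with $s\ge|t|$ receives correct answers and succeeds. An earlier 'yes' is also correct, since it comes from the teacher. ∎

## 3 Learnability Results

A value $P_t(\Phi)$ aggregates many axioms or components. We begin with a general way of separating them.

Let $R$ be an unknown set of at most $m$ *items* with positive weights. A *test* is a property that each item passes or fails. Given a list of tests, the *pattern* of an item is its vector of outcomes, with $1$ for a pass. A *class* is a nonempty set consisting of all items with a given nonzero pattern. The *table* of the list records the pattern and total weight of each class. The empty list has an empty table.

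For a set $J$ of tests, let $\mathrm{all}(J)$ be the total weight of the items that pass all tests in $J$. Let $\mathrm{some}(J)$ be the total weight of those that pass at least one. Throughout, we put
$$\lambda=\lfloor\log_2(m+1)\rfloor+1 .$$

**Lemma 3.** *Given the table of a list and a further test $\tau$, one can compute the table of the extended list with polynomially many steps, additions, subtractions and comparisons with zero. It suffices to evaluate one of the functions $\mathrm{all}$ and $\mathrm{some}$ on $O((m+1)^2)$ nonempty sets of at most $\lambda$ tests. The value of $m$ need not be known.*

*Proof.* Let $J^+\neq\emptyset$. By inclusion–exclusion, the weight of the items that pass all tests in $J^+$ and fail all tests in $J^-$ is
$$\sum_{K\subseteq J^-}(-1)^{|K|}\,\mathrm{all}(J^+\cup K)=\sum_{K\subseteq J^+}(-1)^{|K|+1}\,\mathrm{some}(J^-\cup K).\tag{1}$$

Let $A$ consist of the patterns in the table and the zero pattern, so $|A|\le m+1$. In any nonempty $A'\subseteq A$, some pattern can be singled out by prescribing at most $\log_2|A'|$ outcomes. Indeed, while two or more patterns remain, we choose a test on which they disagree and prescribe an outcome shared by at most half of them.

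Remove the pattern singled out and repeat. This orders $A$ as $a_1,a_2,\dots$ and gives prescriptions $C_1,C_2,\dots$ such that $a_i$ meets $C_i$ and no $a_j$ with $j>i$ does.

Let $x_i$ be the weight of the items with pattern $a_i$ that pass $\tau$. The weight of the items that meet $C_i$ and pass $\tau$ is
$$x_i+\sum\{x_j\mid j<i,\ a_j\text{ meets }C_i\}.$$
Equation (1) computes it from at most $2^\lambda\le 2(m+1)$ values. We thus obtain $x_1,x_2,\dots$ in turn.

The new pattern $a_i1$ has weight $x_i$. For nonzero $a_i$, the pattern $a_i0$ has the old weight of $a_i$ minus $x_i$. Since item weights are positive, a pattern occurs exactly when its weight is nonzero. ∎

In the rest of this section, $t$ is a probabilistic Horn KB. Items will be uncertain clauses, and clause $r$ will have weight $-\ln(1-p_r)$. We represent a weight $w$ by the fraction $e^{-w}$ in lowest terms, so sums and differences become products and quotients. The weight of any set of clauses is then represented by a decimal with at most $|t|$ places. Each value in the proof of Lemma 3 is such a weight and is computed from $O(m+1)$ others. Hence the procedure takes polynomial time in the bit model.

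We first consider targets without certain clauses. For $S\subseteq Y\subseteq V$ and $D\subseteq U$, let
$$\kappa(S,Y)=\Pr[\mathrm{cl}_\omega(S)=Y],\qquad F_D(Y)=\prod_{\substack{r=(B\to q)\text{ in }t\\ B\subseteq Y,\ q\in D}}(1-p_r).$$
The teacher's answers depend on $\kappa$, which involves whole derivations. Lemma 3 needs $F_D$, which involves single clauses. The next identity links them, even in the presence of cycles.

**Lemma 4.** *Suppose that $t$ has no certain clause. If $\bot\in D$ and $S\subseteq V\setminus D$, then*
$$\sum_{S\subseteq Y\subseteq V\setminus D}\frac{\kappa(S,Y)}{F_D(Y)}=1.$$

*Proof.* Let $\omega'$ consist of the clauses of $\omega$ with head outside $D$. The set $V\setminus D$ is a model of $\omega'$, so $\mathrm{cl}_{\omega'}(S)\subseteq V\setminus D$.

Fix $Y$ with $S\subseteq Y\subseteq V\setminus D$. Let $E_Y$ be the event that $\omega$ has no clause with body contained in $Y$ and head in $D$. If $\mathrm{cl}_\omega(S)=Y$, then $E_Y$ holds. When $E_Y$ holds, $\omega$ and $\omega'$ have the same models among the subsets of $Y$. Therefore $\mathrm{cl}_\omega(S)=Y$ if and only if both $E_Y$ and $\mathrm{cl}_{\omega'}(S)=Y$ hold.

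These two events concern disjoint sets of clauses, so
$$\kappa(S,Y)=F_D(Y)\Pr[\mathrm{cl}_{\omega'}(S)=Y].$$
Divide by $F_D(Y)>0$ and sum over $Y$. ∎

**Example 5.** In Example 1, take $D=\{c,\bot\}$. For $S=\{a,b\}$, the lemma gives $F_D(\{a,b\})=\kappa(S,S)=0.4$. For $S=\{a\}$, it reads $0.4/F_D(\{a\})+0.2/0.4=1$. Hence $F_D(\{a\})=0.8$, which isolates the rule $(a\to c,0.2)$ from the derivation through $b$. ◁

The sum in Lemma 4 is exponential in $|V\setminus S|$. By Lemma 3, we only need sets $S$ that omit logarithmically many variables.

**Theorem 6.** *Let $t$ be a probabilistic Horn KB without certain clauses. Given $s\ge|t|$, a deterministic learner finds all non-tautological clauses of $t$ and their probabilities in time polynomial in $s$. It uses only membership queries, each of the form $(S\to Q,\alpha)$ with $|Q|\le\lambda+1$.*

*Proof.* By Point 1 of Lemma 2, we may use valuation queries.

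**Claim 6.1.** *For $Z\subseteq V$ with $|Z|\le\lambda+1$ and $q\in Z\cup\{\bot\}$, one can compute $F_{\{q\}}(V\setminus Z)$ in polynomial time, with queries of the stated form.*

*Proof.* For $S\subseteq W\subseteq V$, the difference $P_t(S\to W\setminus S)-P_t(S\to\bot)$ is the probability that $W\subseteq\mathrm{cl}_\omega(S)\ne U$. By inclusion–exclusion,
$$\kappa(S,Y)=\sum_{Y\subseteq W\subseteq V}(-1)^{|W\setminus Y|}\bigl(P_t(S\to W\setminus S)-P_t(S\to\bot)\bigr).$$
We evaluate this for all $3^{|Z|}$ pairs with $V\setminus Z\subseteq S\subseteq Y\subseteq V$. Their number is polynomial in $m$.

Let $D$ be $\{\bot\}$ or $\{q,\bot\}$. We compute $F_D(S)$ for $V\setminus Z\subseteq S\subseteq V\setminus D$ in order of decreasing $|S|$. By Lemma 4,
$$F_D(S)=\kappa(S,S)\Big/\Bigl(1-\sum_{S\subsetneq Y\subseteq V\setminus D}\kappa(S,Y)/F_D(Y)\Bigr).$$
The denominator equals $\kappa(S,S)/F_D(S)$, which is positive because the empty world has positive probability. All values of $\kappa$ and $F_D$ have at most $|t|$ decimal places, so the arithmetic takes polynomial time. Finally, $F_{\{q\}}=F_{\{q,\bot\}}/F_{\{\bot\}}$ for $q\neq\bot$. ∎

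Fix a head $q\in U$. Take as items the clauses $B\to q$ of $t$ with $q\notin B$. Use one test that every item passes and, for each $v\in V\setminus\{q\}$, the test "$v\notin B$".

For a set $J$ of tests, let $Z$ consist of the variables tested in $J$, together with $q$ if $q\ne\bot$. Then $\mathrm{all}(J)=-\ln F_{\{q\}}(V\setminus Z)$. By Claim 6.1 and Lemma 3, we can compute the table of all these tests. Each class is then a single clause. Its pattern gives its body and its weight gives its probability. We repeat this for each head. ∎

Certain clauses cannot be admitted in Theorem 6. Consider the certain clauses $\{x_i,y_i\}\to\bot$ for $1\le i\le j$, together with one certain clause $T\to\bot$, where $T$ picks one variable from each pair. The choice of $T$ affects only the examples with body exactly $T$. Membership queries of exponential total size are therefore needed to find it.

Certain clauses also obstruct the proof. They can make all large sets inconsistent, so that the informative sets omit many variables. We replace large sets by models that are maximal relative to the certain clauses.

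From now on $t$ is arbitrary. Let $t^1$ be its set of certain clauses, let $R$ be its set of uncertain clauses, and write $\mathrm{cl}_1$ for $\mathrm{cl}_{t^1}$. As $t^1$ is the smallest world, $P_t(\varphi)=1$ if and only if $t^1\models\varphi$. So we can answer classical membership queries about $t^1$, and we can compute $\mathrm{cl}_1$.

Let $D\subseteq U$ with $1\le|D|\le2$. A *probe avoiding $D$* is a model $Y$ of $t^1$ that is inclusion-maximal among the models of $t^1$ disjoint from $D$. We store $D$ with the probe. We regard a probe as a test, which $r\in R$ passes if the probe violates $r$.

**Lemma 7.** *The following can be done in polynomial time with valuation queries of width at most $2\lambda$.*

1. *Given a model $X$ of $t^1$ and $D\subseteq U\setminus X$ with $1\le|D|\le2$, find a probe $Y\supseteq X$ avoiding $D$.*
2. *Given a list of probes with its table and a further probe, compute the table of the extended list.*

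*Proof.* For Point 1, start with $Y=X$. For each $v\in V$ in turn, replace $Y$ by $\mathrm{cl}_1(Y\cup\{v\})$ if this set is disjoint from $D$. Since $D\neq\emptyset$, the set $Y$ remains a model of $t^1$. By monotonicity of $\mathrm{cl}_1$, a rejected variable cannot be added later. So the final $Y$ is maximal.

For Point 2, let $Y$ be a probe avoiding $D$. We claim that, for every world $\omega$,
$$Y\text{ is a model of }\omega\iff \omega\not\models Y\to d\ \text{ for each }d\in D.\tag{2}$$
The forward direction holds because $Y$ violates each $Y\to d$. Conversely, the right-hand side says that $\mathrm{cl}_\omega(Y)$ is disjoint from $D$. It is then a model of $\omega\supseteq t^1$ containing $Y$, so it equals $Y$ by maximality.

For a set $J$ of at most $\lambda$ probes, let $\Psi$ collect their at most $2\lambda$ clauses $Y\to d$. All probes in $J$ are models of $\omega$ exactly when $\omega$ omits every uncertain clause violated by one of them. By (2) and inclusion–exclusion,
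$$e^{-\mathrm{some}(J)}=\sum_{\Phi\subseteq\Psi}(-1)^{|\Phi|}P_t(\Phi).$$
The sum has at most $4(m+1)^2$ terms. Now apply Lemma 3. ∎

The next lemma builds hypotheses from tables. It keeps the hypothesis below the target world by world, so that errors of different clauses cannot cancel.

**Lemma 8.** *With valuation queries of width at most $2\lambda$, one can maintain a probabilistic Horn KB $h$ under a deterministic operation $\mathsf{Refine}(X)$. Its argument is a model $X$ of the certain clauses of $h$, and a call either succeeds or changes nothing. Moreover:*

1. *Initialisation and each call take time polynomial in $|t|$. At most $N(|t|)$ calls succeed, for a fixed increasing polynomial $N$.*
2. *For the current $h$, there is a map $\omega\mapsto h[\omega]$ from worlds of $t$ to worlds of $h$ such that $\omega\models h[\omega]$. For random $\omega$, the world $h[\omega]$ is distributed as a random world of $h$.*
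3. *If, for some world $\omega$, the set $X$ is a model of $h[\omega]$ but not of $\omega$, then $\mathsf{Refine}(X)$ succeeds.*

*Proof.* For the certain clauses, we run the learner of Frazier and Pitt on the target $t^1$. When it submits a hypothesis $g$, we check whether $t^1$ entails each clause of $g$. If some clause fails, we return it as a counterexample. Otherwise we suspend the learner. Its pending hypothesis $g$ therefore satisfies $t^1\models g$.

For the uncertain clauses, we keep a list $\Gamma$ of probes, initially empty, with its table. For a class $\beta$, define:

- $B_\beta$, the intersection of the probes in $\Gamma$ that violate the clauses of $\beta$;
- $Q_\beta$, the set of $q\in U$ such that $B_\beta\to q$ is violated by exactly those probes of $\Gamma$.

Both can be computed from the pattern of $\beta$. For $r\in\beta$, put $B(r)=B_\beta$ and $Q(r)=Q_\beta$. If $r\in R$ lies in no class, put $B(r)=Q(r)=U$.

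**Claim 8.1.** *If $r=(B\to q)\in R$, then $B\subseteq B(r)$ and $q\in Q(r)$. Appending a probe to $\Gamma$ adds no element to $B(r)$ or $Q(r)$.*

*Proof.* This is clear if $r$ lies in no class, so suppose it lies in one. Every probe violating $r$ contains $B$, hence $B\subseteq B(r)$. Every such probe also contains $B(r)$ and omits $q$, so it violates $B(r)\to q$. Conversely, a probe violating $B(r)\to q$ violates $r$. Thus $q\in Q(r)$.

Let $B'$ and $Q'$ be the sets after a probe is appended. Clearly $B'\subseteq B(r)$. Take $q'\in Q'$. An old probe that violates $r$ omits $q'$ and contains $B(r)$, so it violates $B(r)\to q'$. An old probe that violates $B(r)\to q'$ violates $B'\to q'$, and hence $r$. Thus $q'\in Q(r)$. ∎

The set $Q_\beta$ may contain wrong heads. The procedure $\mathsf{Settle}$ makes all remaining candidates interchangeable.

> While there are a class $\beta$ and $q,q'\in Q_\beta$ with $q'\notin\mathrm{cl}_1(B_\beta\cup\{q\})$, extend this closure to a probe $Y$ avoiding $\{q'\}$, and append $Y$ to $\Gamma$.

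The closure here differs from $U$, so it is a model of $t^1$ and Lemma 7 applies. Let $r\in\beta$. Since $Y\supseteq B_\beta$, the step leaves $B(r)$ unchanged. The probe $Y$ satisfies $B_\beta\to q$ and violates $B_\beta\to q'$. So one of $q,q'$ leaves $Q(r)$. When $\mathsf{Settle}$ stops,
$$q'\in\mathrm{cl}_1(B_\beta\cup\{q\})\quad\text{for all classes }\beta\text{ and all }q,q'\in Q_\beta.\tag{3}$$
This also holds initially, when there are no classes.

We define $\mathsf{Refine}(X)$ as follows.

> (i) If $\mathrm{cl}_1(X)\ne X$, choose $v\in\mathrm{cl}_1(X)\setminus X$. Give $X\to v$ to the suspended learner as a counterexample, run it until it is suspended again, and succeed.
>
> (ii) Otherwise, go through all $D\subseteq U\setminus X$ with $1\le|D|\le 2$. Extend $X$ to a probe $Y$ avoiding $D$, and compute the table of $\Gamma$ followed by $Y$. If $Y$ violates some $r\in R$ with $B(r)\not\subseteq Y$, append $Y$ to $\Gamma$, call $\mathsf{Settle}$, and succeed. If no $D$ has this effect, change nothing.

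The clause in (i) is a valid counterexample, since $t^1$ entails it and the model $X$ of $g$ violates it. In (ii), $B(r)$ refers to the list before $Y$ is appended. The condition can be read off the new table, since it depends only on the pattern of $r$.

*Point 1.* The quantity $\sum_{r\in R}(|B(r)|+|Q(r)|)$ starts at no more than $2m(n+1)$. By Claim 8.1, no term ever grows. Each probe appended by $\mathsf{Settle}$ shrinks some $Q(r)$, and each probe appended in (ii) shrinks some $B(r)$. So $\Gamma$ never has more than $2m(n+1)$ probes. The classical learner receives only correct answers, with counterexamples over $V$. Its total running time and number of counterexamples are therefore polynomial in $|t|$. Together with Lemma 7, this proves Point 1.

*Point 2.* For each class $\beta$, choose $q_\beta\in Q_\beta$ and let $\rho_\beta$ be the clause $B_\beta\to q_\beta$. The hypothesis $h$ consists of the clauses of $g$ with probability $1$, and of each $\rho_\beta$ with probability
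$$1-\prod_{r\in\beta}(1-p_r),$$
which the table provides. The clauses $\rho_\beta$ are distinct, since different sets of probes violate them. None belongs to $g$, since probes are models of $g$. Put
$$h[\omega]=g\cup\{\rho_\beta\mid\beta\cap\omega\ne\emptyset\}.$$
The classes are disjoint, so $h[\omega]$ has the required distribution.

To see that $\omega\models h[\omega]$, let $X$ be a model of $\omega$. It is a model of $t^1$, hence of $g$. Suppose that $r=(B\to q)$ belongs to $\beta\cap\omega$ and that $B_\beta\subseteq X$. By Claim 8.1, $B\subseteq X$, so $q\in X$. Then $\mathrm{cl}_1(B_\beta\cup\{q\})\subseteq X$. As $q\in Q_\beta$, Equation (3) gives $q_\beta\in X$. So $X$ satisfies $\rho_\beta$.

*Point 3.* Let $X$ be a model of $h[\omega]$ but not of $\omega$. If $X$ is not a model of $t^1$, then (i) succeeds. Otherwise $X$ violates an uncertain clause $r=(B\to q)$ of $\omega$. Every superset of $X$ that omits $q$ also violates $r$.

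If $r$ lies in no class, then $B(r)=U$ is contained in no probe. So $D=\{q\}$ meets the condition in (ii).

If $r$ lies in a class $\beta$, then $\rho_\beta\in h[\omega]$, so $X$ satisfies $\rho_\beta$. Suppose that $B_\beta\subseteq X$. Then $q_\beta\in X$, and (3) gives $q\in\mathrm{cl}_1(B_\beta\cup\{q_\beta\})\subseteq X$. This contradicts the choice of $r$. Hence there is $v\in B_\beta\setminus X$, and $D=\{q,v\}$ meets the condition in (ii). ∎

Write $\Delta=P_t-P_h$ for the current hypothesis $h$. By Point 2 of Lemma 8,
$$\Delta(\Phi)=\Pr[\,\omega\models\Phi\text{ and }h[\omega]\not\models\Phi\,]\ \ge 0.\tag{4}$$
It remains to turn a conjunction $\Phi$ with $\Delta(\Phi)>0$ into a successful call of $\mathsf{Refine}$. An *entailment check* decides whether $h\models(\varphi,\alpha)$, for a hypothesis $h$ and a clause $\varphi$ chosen by the learner. It does not involve the teacher.

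**Theorem 9.** *The framework $\mathfrak H_{\rm ind}$ of probabilistic Horn KBs is exactly learnable with polynomial query complexity, using equivalence queries and membership queries of width $O(\log|t|)$. The learner is deterministic, and it runs in polynomial time if each entailment check counts as one step.*

*Proof.* We give a learner with valuation queries. The simulation in Point 2 of Lemma 2 is unaffected by entailment checks.

Maintain $h$ as in Lemma 8 and submit it in an equivalence query. Suppose the answer is a counterexample $(\Phi,\alpha)$. By (4), $\Delta(\Phi)>0$. So some world $\omega$ entails $\Phi$ while $h[\omega]$ fails to entail some clause $S\to q$ of $\Phi$. For this clause, $\Delta(S\to q)>0$.

We can evaluate $\Delta$ on a clause with one valuation query and a binary search using entailment checks. So we can find a clause $S\to q$ of $\Phi$ on which $\Delta$ is positive. As long as some $v\in V\setminus S$ has $\Delta(S\cup\{v\}\to q)>0$, add it to $S$.

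For the final $S$, Equation (4) gives a world $\omega$ that entails $S\to q$ and a model $X$ of $h[\omega]$ that violates $S\to q$. Suppose there were $v\in X\setminus S$. Then $\omega$ would entail $S\cup\{v\}\to q$ and $X$ would violate it. By (4), we could have added $v$. Hence $X=S$.

Thus $S$ is a model of $h[\omega]$ and not of $\omega$. By Point 3 of Lemma 8, $\mathsf{Refine}(S)$ succeeds. We make this call and repeat. By Point 1, there are at most $N(|t|)$ counterexamples, and each is processed in polynomial time. ∎

When an approximation is enough, sampling replaces the entailment checks. We measure error by the expected difference of probabilities, as for the probabilistic concepts of Kearns and Schapire [1994].

**Theorem 10.** *Let $t$ be a probabilistic Horn KB and let $\mathcal D$ be any distribution on conjunctions of Horn clauses of size at most $\ell$. There is a randomised learner which, given $s\ge|t|$, $\varepsilon,\delta\in(0,1)$ and samples from $\mathcal D$, outputs a probabilistic Horn KB $h$ with $P_h\le P_t$ such that, with probability at least $1-\delta$,*
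$$\mathbb E_{\Phi\sim\mathcal D}\,|P_t(\Phi)-P_h(\Phi)|\le\varepsilon .$$
*It uses membership queries of width at most $2\lambda$, and neither equivalence queries nor entailment checks. Its running time is polynomial in $s$, $\ell$, $1/\varepsilon$ and $\log(1/\delta)$.*

*Proof.* Maintain $h$ as in Lemma 8, using Point 1 of Lemma 2 for valuation queries. In one *round*, draw $\Phi$ from $\mathcal D$ and draw a random world $k$ of $h$. For each clause $S\to q$ of $\Phi$ that $k$ does not entail, call $\mathsf{Refine}(\mathrm{cl}_k(S))$, ending the round at the first success. This needs only classical Horn reasoning.

For the analysis, we may take $k=h[\omega]$ for a random world $\omega$ of $t$. By (4), with probability $\mathbb E\,\Delta(\Phi)$ we have $\omega\models\Phi$ and $k\not\models S\to q$ for some clause of $\Phi$. In that event $\mathrm{cl}_k(S)$ is a model of $h[\omega]$ that violates $S\to q$, so it is not a model of $\omega$. The round then succeeds.

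Output $h$ after $\lceil\varepsilon^{-1}\ln((N(s)+1)/\delta)\rceil$ consecutive unsuccessful rounds. At most $N(s)+1$ hypotheses occur. Each one with error above $\varepsilon$ is output with probability at most $\delta/(N(s)+1)$. A union bound finishes the proof. ∎

## 4 Polynomial Time Reduction

The results of Section 3 use the structure of Horn clauses. We now ask what follows from classical learnability alone. For independent axioms the answer is negative, even for learners with unlimited computing power and queries of any width.

**Theorem 11.** *There is a classical framework $\mathfrak F$, whose KBs are all finite sets of examples, such that $\mathfrak F$ is polynomial time learnable but $\mathfrak F_{\rm ind}$ has no learner of polynomial query complexity.*

*Proof.* Use variables $a,b$ and, for each $j\ge1$, variables $u_j,x_{j,1},\dots,x_{j,j}$. For $z\in\{0,1\}^j$, let
$$\sigma_z=(a\to b)\wedge\bigl(u_j\vee (x_{j,1},\dots,x_{j,j})\ne z\bigr).$$
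The examples are $a$, $b$ and all $\sigma_z$.

A KB entails $\sigma_z$ only if it contains $\sigma_z$. Indeed, make $u_j$ false, assign $z$ to $x_{j,1},\dots,x_{j,j}$, and make all other variables true. This satisfies every example except $\sigma_z$. So a KB entails at most two examples besides its members. The learner that starts from the empty KB and adds each counterexample therefore runs in polynomial time.

Fix $j$ and consider the $2^j$ targets $t_z=\{(a,0.5),(\sigma_z,0.5)\}$ over their common signature. They all give the values $0.5$, $0.25$ and $0.25$ to $\{a\}$, $\{b\}$ and $\{a,b\}$. An adversary keeps a set of candidate targets.

If a membership query contains no $\sigma_z$, all candidates agree on the answer. If it contains some $\sigma_z$, the adversary discards $t_z$ and answers 'no', which is correct for all other candidates.

If a hypothesis $h$ contains some $\sigma_z$ with probability at least $10^{-j-2}$, the adversary discards $t_z$ and returns $(\{\sigma_z\},10^{-j-2})$.

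Otherwise, a random world of $h$ contains some $\sigma_z$ with probability below $0.01$. Let $p$ and $p'$ be the probabilities of the axioms $a$ and $b$ in $h$, taken as $0$ if absent. The values of $P_h$ on $\{a\}$, $\{b\}$ and $\{a,b\}$ are within $0.01$ of $p$, $p'$ and $pp'$. If all three were within $0.01$ of the target values, then $p\le0.52$, $p'\le0.27$ and $pp'\ge0.23$, which is impossible. So one of the three conjunctions, with a threshold of two decimal places, is a counterexample for all candidates. The adversary returns it.

Each query discards at most one candidate, so at least $2^j-1$ queries are needed. Targets and counterexamples have size polynomial in $j$. ∎

For mixtures there is a general reduction. The components may be unrelated, and neither their number nor their weights are known to the learner.

**Theorem 12.** *If a classical framework $\mathfrak F$ is polynomial time learnable with membership and equivalence queries, then so is $\mathfrak F_{\rm mix}$. Membership queries of width $O(\log|t|)$ suffice.*

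*Proof.* Let $A$ be a polynomial time learner for $\mathfrak F$. By Lemma 2, we may use valuation queries. Take as items the indices $1,\dots,m$ with weights $w_1,\dots,w_m$. An example $e\in\mathcal E$ is a test, which $i$ passes if $t_i\models e$.

Begin the list with one trivial test that every item passes. Every item then lies in a class, and initially there is a single class of weight $1$. The value $\mathrm{all}(J)$ is $P_t$ of the set of examples in $J$. By Lemma 3, we can append any example to the list using queries of width at most $\lambda$.

Each class owns a copy of $A$. When a class splits, both parts inherit the current state of its copy. We maintain the invariant that all answers given to the copy of a class $\beta$ are correct for every $t_i$ with $i\in\beta$.

When a copy asks a membership query $e$, append $e$ to the list. Each copy descended from it receives the answer recorded in the pattern of its class.

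When the copy of every class $\beta$ is waiting on an equivalence query $h_\beta$, submit the mixture $h$ that gives each $h_\beta$ the weight of $\beta$. On a counterexample $(\Phi,\alpha)$, append all members of $\Phi$ to the list. Classes may split, but this does not change the total weight of any pending hypothesis.

Suppose that $h_\beta$ and $t_i$ now agreed on every $e\in\Phi$, for all classes $\beta$ and all $i\in\beta$. Then $P_h(\Phi)=P_t(\Phi)$, which is false. So some $h_\beta$ disagrees with the pattern of $\beta$ on some $e\in\Phi$. We find such a pair by classical entailment tests and give $e$ to the copy of $\beta$. It is a counterexample for every $t_i$ with $i\in\beta$, so the invariant is kept.

For each $i$, the successive copies owned by the class of $i$ form one legal run of $A$ on $t_i$. Its counterexamples are no larger than those we receive. At every moment, the total length of these $m$ runs is therefore polynomial in $|t|$ and the largest counterexample so far. Each of the two kinds of step above takes polynomial time and advances at least one run. So the teacher answers 'yes' within polynomial time. ∎

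To compare this with Persia and Ozaki [2020], take a possibilistic KB with degrees $\alpha_1>\dots>\alpha_j$, and put $\alpha_{j+1}=0$. Give weight $\alpha_i-\alpha_{i+1}$ to the set of axioms of degree at least $\alpha_i$, and any remaining weight to the empty KB. For this mixture, $P_t(\{e\})$ is the possibilistic value of $e$. Hence, when $\mathcal L$ is closed under subsets, their targets are among those of Theorem 12, although our hypotheses need not be chains.

For a chain, $P_t(\Phi)$ is the least value of a member of $\Phi$, so width one is enough. Without the chain condition, the width in Theorem 12 is optimal up to a constant factor.

**Theorem 13.** *There is a classical framework $\mathfrak F$, polynomial time learnable with membership queries alone, such that no learner for $\mathfrak F_{\rm mix}$ with equivalence queries and membership queries of width $o(\log|t|)$ has polynomial query complexity.*

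*Proof.* For each $M\ge1$, take a separate block of $M$ variables. A *complete term* is a conjunction of literals that fixes exactly the variables of one block. The examples are the literals and the complete terms. A KB is empty or consists of one complete term. It can be learned by querying every literal of the signature.

Fix an integer $K\ge2$. Choose $\eta\in(0,1)$ with $K\,H(\eta/K)<1$, where $H$ is the binary entropy function. Let $d$ be large and let $M=Kd$.

We use the Gilbert–Varshamov argument to build a $d\times M$ matrix $G$ over $\mathbb F_2$ in which any $\lfloor\eta d\rfloor$ columns are linearly independent. Choose the columns one by one. Each must differ from all sums of fewer than $\lfloor \eta d\rfloor$ earlier columns. There are at most $2^{MH(\eta/K)}<2^d$ such sums, so a choice is always available.

Identify the complete terms of the block of size $M$ with the vectors of $\mathbb F_2^M$. For each coset of the row space of $G$, choose a representative $z$. Form the mixture with components $\{z+uG\}$ for $u\in\mathbb F_2^d$, each of weight $2^{-d}$. This gives at least $2^{(K-1)d}$ inequivalent targets, of size between $2^d$ and $2^{2d}$. In each of them, any $\lfloor\eta d\rfloor$ variables are jointly uniform. For large $d$, the learner's membership queries on these targets have width at most $\lfloor\eta d\rfloor$.

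An adversary again keeps a set of candidates. All candidates agree on a membership query that consists of literals. If a query contains a complete term $y$, the adversary discards the coset of $y$ and answers 'no'.

Now consider a hypothesis $h$. If its nonempty components have total weight below $0.5$, the adversary returns $(\{x\},0.5)$ for a variable $x$. Otherwise some complete term $y$ has $P_h(\{y\})\ge2^{-M-1}$. The adversary discards the coset of $y$ and returns $(\{y\},2^{-M-1})$.

All answers are correct for the remaining candidates, and each query discards at most one. So at least $2^{(K-1)d}-1$ queries are needed, while targets and counterexamples have size at most $2^{2d}$. Since $K$ is arbitrary, no polynomial bound holds. ∎

## 5 Conclusion

Probabilistic theories lack the cuts on which the possibilistic reduction rests. Exact probabilities of short conjunctions can take their place. They give polynomial query complexity for all propositional Horn theories under the distribution semantics, and a general polynomial time reduction for explicit mixtures.

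Three questions remain open. The first is whether Theorem 9 can be achieved in polynomial time without entailment checks; we removed them only for targets without certain clauses and for approximate learning. The second is whether single clauses suffice as examples for probabilistic Horn theories. The third is whether a teacher with inverse polynomial accuracy suffices, since our learners may need as many digits of a probability as the target contains.
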